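\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathcal A}
\newcommand{\CP}{\mathcal{CP}}
\newcommand{\ep}{\varepsilon}
\newcommand{\val}{\mathrm{val}}
\newcommand{\lex}{\geq_{\rm lex}}

\begin{document}
\title{On strong duality for copositive matrices and tensors: the optimal number of levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kostyukova and Tchemisova showed that a linear copositive problem with $n$ variables and $p\times p$ data has a strong dual with finitely many levels, each containing a completely positive matrix of order $2p$. They later bounded the number of levels by $2n$. We prove that $n$ levels suffice, that $n$ is best possible, and that the dual can be written with completely positive matrices of order $p$ only.

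We also extend the theorem to copositive tensors of every order. For order three, the dual has polynomial size and the optimal number of levels is $3n$. Both bounds come from a Helly-type result: the optimal value is unchanged when the index simplex is replaced by $n$ suitable segments (order two) or triangles (order three). From order four on, even finitely many hyperplane sections may not suffice. No constraint qualification is assumed.
\end{abstract}

\section{Introduction}

In Linear {\it Copositive Programming}, one minimizes a linear function under the condition that a quadratic form, depending affinely on the variables, is non-negative on the non-negative orthant. Forms of higher degree lead to problems with {\it copositive tensors}. These problems and their duals model non-convex quadratic and polynomial optimization \cite{Burer,PVZ}.

Without a {\it constraint qualification} (CQ), the Lagrange dual of a conic problem may have a smaller value than the primal, or may fail to attain its value. One therefore looks for a {\it strong dual}: a problem, written in terms of the data, whose feasible solutions give lower bounds and which attains the primal value whenever this value is finite.

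For Semidefinite Programming, such a dual was found by Ramana \cite{Ramana}, and it was related in \cite{RTW} to facial reduction \cite{BW}. Later work treats symmetric cones \cite{PT} and nice cones \cite{Pataki}; the copositive cone belongs to neither class. The duals of Liu and Pataki \cite{LP} apply to all closed convex cones, but they use abstract cones of facial reduction sequences. Whether a strong dual can be written with the dual cone alone is a separate question. For second-order cones it was raised in \cite{PT} and recently answered by Hu \cite{Hu}.

For copositive matrices of order $p$, Kostyukova and Tchemisova \cite{KT} introduced an {\it extended dual problem} with $m_0$ levels, each containing a completely positive matrix of order $2p$. Their main theorem says that if the primal problem has an optimal solution, then this dual is strong for some finite $m_0$. Their proof bounds $m_0$ exponentially in $p$, and they ask for a good estimate. The best one known to us is $m_0\le 2n$, where $n$ is the number of variables \cite{KT2}.

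We strengthen this theorem as follows, assuming only that the optimal value is finite.
\begin{itemize}
\item For matrices, $m_0=n$ suffices, and no smaller function of $n$ does. Moreover, the dual can be written over the dual cone alone, that is, with completely positive matrices of order $p$. In some optimal solution, all these matrices are generated by the same $n$ vectors.
\item For tensors of order three, there is a strong dual of the same form and of polynomial size. Here $m_0=3n$ suffices and is again best possible. We know of no earlier explicit CQ-free dual for this class.
\item For tensors of any order, there is a finite strong dual of the same form. However, from order four on, its blocks cannot be built from a bounded number of index vectors.
\end{itemize}

The main tool is Lemma \ref{L1}, which replaces the copositivity constraint by $n$ short lexicographic inequalities. These define convex sets that need not be closed, and Helly's theorem applies to finite families of such sets. The use of Helly's theorem in Semi-Infinite Programming under regularity assumptions is classical \cite{Levin,Borwein}. A threshold between degrees three and four is also known for the Frank--Wolfe attainment theorem \cite{ABS}. Other borrowed ideas are credited where they are used.

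Section 2 states the problem and proves the reduction lemma. Section 3 contains the dual problems and the main theorem. Orders four and higher are treated in Section 4, and Section 5 lists some open questions.

\section{Linear copositive programming problem}

Fix integers $n\ge1$, $p\ge2$ and $d\ge2$. Let $e_1,\dots,e_p$ be the unit vectors of $\R^p$, let $\mathbf e$ be their sum, and set $T:=\{t\in\R^p_+:\mathbf e^\top t=1\}$.

A symmetric tensor of order $d$ is a symmetric $d$-linear form $A[u_1,\dots,u_d]$ on $\R^p$. It is determined by the polynomial $A[t]:=A[t,\dots,t]$. For $d=2$ it is a symmetric matrix, $A[u,v]=u^\top Av$, and we write $W\bullet A:={\rm trace}(WA)$. The cone $\CP^q_d$ of {\it completely positive} tensors consists of the finite sums of tensors $y^{\otimes d}$, $y\in\R^q_+$. We put $\CP^q:=\CP^q_2$.

Given symmetric tensors $A_0,\dots,A_n$ of order $d$ and $c\in\R^n$, consider the problem
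\begin{equation}\label{P}
\min_x\ c^\top x\quad\mbox{s.t.}\quad \A(x)[t]\ge0\ \ \forall t\in\R^p_+,\qquad \A(x):=A_0+\sum_{j=1}^nx_jA_j .
\end{equation}
Let $X$ be its feasible set and $\val:=\inf\{c^\top x:x\in X\}$. The problem studied in \cite{KT} is the case $d=2$. In Sections 2 and 3 we assume that $d\in\{2,3\}$.

We write $y\lex0$ if the vector $y$ is zero or its first non-zero component is positive. Such vectors form a convex cone.

With each $\sigma\in(\R^p_+)^d$ we associate a {\it chain} $g^\sigma=(g^\sigma_0,\dots,g^\sigma_h)$ of linear functionals of $A$. For $d=2$ and $\sigma=(u,v)$, we put $h:=1$ and
\[
g^\sigma(A):=\bigl(A[u,u],\ A[u,v]\bigr).
\]
For $d=3$ and $\sigma=(u,v,w)$, we put $h:=3$ and
\[
g^\sigma(A):=\bigl(A[u,u,u],\ A[u,u,v+w],\ A[u,v,v],\ A[u,v,w]\bigr).
\]
Let ${\rm cone}\,\sigma$ be the convex cone generated by the vectors of $\sigma$.

\begin{proposition}\label{P1}
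If $A[t]\ge0$ for all $t\in{\rm cone}\,\sigma$, then $g^\sigma(A)\lex0$.
\end{proposition}
{\bf Proof.} Write $g_l:=g_l^\sigma(A)$ and let $s\downarrow0$. Clearly $g_0\ge0$. For $d=2$, the claim follows from $A[u+sv]=g_0+2sg_1+O(s^2)$.

Let $d=3$ and $g_0=0$. Expanding $A[u+sv]$ and $A[u+sw]$ gives $A[u,u,v]\ge0$ and $A[u,u,w]\ge0$, so $g_1\ge0$. If $g_1=0$, both numbers vanish, and $A[u+sv]=3s^2g_2+O(s^3)$ gives $g_2\ge0$. If also $g_2=0$, then $A[u+s^2v+s^3w]=6s^5g_3+O(s^6)$ gives $g_3\ge0$. $\Box$

\medskip
The next fact is known from the theory of lexicographic probabilities \cite{BBD}. We include a proof.

\begin{proposition}\label{P2}
Every sequence of non-zero vectors in $\R^p_+$ has a subsequence of the form
\begin{equation}\label{dec}
t(\nu)=\sum_{i=1}^r\ep_i(\nu)\tau(i),\qquad \ep_i(\nu)>0,\qquad \frac{\ep_{i+1}(\nu)}{\ep_i(\nu)}\to0\ \ (i<r),
\end{equation}
where $r$ and $\tau(1),\dots,\tau(r)\in T$ do not depend on $\nu$.
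\end{proposition}
{\bf Proof.} We use induction on the largest size of a support in the sequence. Pass to a subsequence with constant support along which $t(\nu)/\mathbf e^\top t(\nu)$ tends to some $\tau(1)\in T$. Put
\[
\ep_1(\nu):=\min\{t_k(\nu)/\tau_k(1):\tau_k(1)>0\}>0 .
\]
Then $\ep_1(\nu)/\mathbf e^\top t(\nu)\to1$. Hence the remainder $t(\nu)-\ep_1(\nu)\tau(1)$ is non-negative, has a smaller support, and is $o(\ep_1(\nu))$. If it vanishes for infinitely many $\nu$, we are done. Otherwise we apply the induction hypothesis to the non-zero remainders. $\Box$

\medskip
For a finite set $\Sigma\subset T^d$, put
\[
X(\Sigma):=\{x\in\R^n:\ g^\sigma(\A(x))\lex0\ \ \forall\sigma\in\Sigma\}.
\]
This set is convex, and it contains $X$ by Proposition \ref{P1}.

\begin{lemma}\label{L1}
Let $C\subset\R^n$ be any convex set with $C\cap X=\emptyset$. Then $C\cap X(\Sigma)=\emptyset$ for some $\Sigma\subset T^d$ with $|\Sigma|\le n+1$. If $X\ne\emptyset$, one can take $|\Sigma|\le n$.
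\end{lemma}
{\bf Proof.} It is enough to find a finite $\Sigma$ with $C\cap X(\Sigma)=\emptyset$. Indeed, by Helly's theorem, some $n+1$ or fewer of the convex sets $C$ and $X(\{\sigma\})$, $\sigma\in\Sigma$, then have empty intersection. If $X\neq\emptyset$, the set $C$ must be among them.

Suppose that $C(\Sigma):=C\cap X(\Sigma)$ is non-empty for every finite $\Sigma$.

\smallskip
{\it Step 1: a pointed cone of affine functions.} Choose a finite $\Sigma_0$ for which $C(\Sigma_0)$ has the least dimension, and let $M$ be the affine hull of $C(\Sigma_0)$. Then $M$ is the affine hull of $C(\Sigma)$ for every finite $\Sigma\supset\Sigma_0$. Let $F$ be the space of affine functions on $M$, with any norm, and put
\[
G:=\{f\in F:\ f\ge0\mbox{ on }C(\Sigma)\mbox{ for some finite }\Sigma\supset\Sigma_0\}.
\]
Since $C(\Sigma\cup\Sigma')=C(\Sigma)\cap C(\Sigma')$, the set $G$ is a convex cone. A function in $G\cap(-G)$ vanishes on a set with affine hull $M$, so $G\cap(-G)=\{0\}$. Hence $G\setminus\{0\}$ is closed under positive linear combinations. Taking $\Sigma=\Sigma_0\cup\{\sigma\}$, we also obtain the following property.
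\begin{itemize}
\item[$(*)$] For $\sigma\in T^d$, the first of the functions $g_l^\sigma(\A(\cdot))$, $l=0,\dots,h$, that is non-zero in $F$ (if there is one) belongs to $G$.
\end{itemize}

{\it Step 2: limits of normalized constraints.} Put $q_t:=\A(\cdot)[t]\in F$, and let $B_0$ be the closure of the set $\{q_t/\|q_t\|:t\in T,\ q_t\ne0\}$. We claim that $B_0\subset G\setminus\{0\}$.

Let $q=\lim q_{t(\nu)}/\|q_{t(\nu)}\|$. We may assume that (\ref{dec}) holds. For $\alpha=(i_1,\dots,i_d)$ with $1\le i_1\le\dots\le i_d\le r$, put
\[
a_\alpha:=\A(\cdot)[\tau(i_1),\dots,\tau(i_d)]\in F,\qquad \ep_\alpha(\nu):=\ep_{i_1}(\nu)\cdots\ep_{i_d}(\nu).
\]
Let $J:=\{\alpha:a_\alpha\ne0\}$. By multilinearity,
\[
q_{t(\nu)}=\sum_{\alpha\in J}b_\alpha\,\ep_\alpha(\nu)\,a_\alpha
\]
with positive integers $b_\alpha$; in particular, $J\neq\emptyset$. Put $\mu(\nu):=\max_{\alpha\in J}\ep_\alpha(\nu)$. Along a subsequence, $\ep_\alpha(\nu)/\mu(\nu)\to\gamma_\alpha\in[0,1]$ for all $\alpha\in J$, and some $\gamma_\alpha$ equals $1$.

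Fix $\alpha\in J$ with $\gamma_\alpha>0$. If $\beta\le\alpha$ componentwise and $\beta\ne\alpha$, then $\ep_\beta(\nu)/\ep_\alpha(\nu)\to\infty$. Thus $\ep_\beta(\nu)>\mu(\nu)$ for large $\nu$, and so $a_\beta=0$. For $\sigma=(\tau(i_1),\dots,\tau(i_d))$, the vector $g^\sigma(\A(\cdot))$ equals
\[
(a_{ii},\,a_{ij})\ \mbox{ if }\alpha=(i,j),\qquad (a_{iii},\ a_{iij}+a_{iik},\ a_{ijj},\ a_{ijk})\ \mbox{ if }\alpha=(i,j,k).
\]
Every multi-index here is componentwise at most $\alpha$. So every component is a non-negative multiple of $a_\alpha$, and the last one is $a_\alpha\neq 0$. By $(*)$, we have $a_\alpha\in G\setminus\{0\}$.

It follows that
\[
q_{t(\nu)}/\mu(\nu)\ \to\ \sum_{\alpha\in J}b_\alpha\gamma_\alpha a_\alpha\ \in\ G\setminus\{0\}.
\]
Since this limit is non-zero, $q$ is a positive multiple of it. The claim follows.

\smallskip
{\it Step 3: the contradiction.} The set $B:={\rm conv}\,B_0$ is compact and lies in $G\setminus\{0\}$. Every $x\in C(\Sigma_0)$ is infeasible in (\ref{P}), so $q(x)<0$ for some $q\in B$. The function $(q,x)\mapsto q(x)$ is continuous and affine in each argument, $B$ is compact and convex, and $C(\Sigma_0)$ is convex. The minimax theorem \cite{Sion} therefore gives
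\[
\min_{q\in B}\ \sup_{x\in C(\Sigma_0)}q(x)=\sup_{x\in C(\Sigma_0)}\ \min_{q\in B}q(x)\le0 .
\]
Thus $-q\in G$ for some $q\in B\subset G\setminus\{0\}$, which contradicts Step 1. $\Box$

\medskip
Taking $C=\{x:c^\top x<\val\}$ and using Proposition \ref{P1}, we get the following statement.

\begin{corollary}\label{C1}
Let $\val$ be finite. There are at most $n$ segments ($d=2$) or triangles ($d=3$) in $T$, possibly degenerate, such that imposing $\A(x)[t]\ge0$ on them alone does not change the optimal value of problem (\ref{P}).
\end{corollary}

\section{Extended dual problems for Linear Copositive Programming}

Let $\mathcal K$ be the convex cone of all finite sums of chains $g^\sigma$, $\sigma\in(\R^p_+)^d$. Its elements are tuples $Y=(Y^0,\dots,Y^h)$ of linear functionals. Regard $\sigma$ as a vector in $\R^{dp}_+$. Each component of $g^\sigma$ is then the inner product with a block of $\sigma^{\otimes d}$, or with a sum of two blocks. Hence $\mathcal K$ is the image of $\CP_d^{dp}$ under a fixed explicit linear map.

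For $Y_1,Y_2,\ldots\in\mathcal K$, put
\[
R_m:=Y^0_m+Y^1_{m-1}+\dots+Y^h_{m-h},\qquad\mbox{where }Y_m:=0\mbox{ for }m\le0 .
\]
Given an integer $m_0\ge0$, consider the problem
\begin{equation}\label{D}
\begin{split}
&\max\ -R_{m_0+1}(A_0),\\
\mbox{s.t.}\quad&R_m(A_j)=0,\quad j=0,\dots,n,\ \ m=1,\dots,m_0;\\
&R_{m_0+1}(A_j)=c_j,\quad j=1,\dots,n;\qquad Y_1,\dots,Y_{m_0+1}\in\mathcal K .
\end{split}
\end{equation}
For $d=2$ we have $R_m(A)=(U_m+W_{m-1})\bullet A$, where $W_0=0$ and
\[
\begin{pmatrix}U_m&W_m\\W_m^\top&D_m\end{pmatrix}\in\CP^{2p}.
\]
Only the block $U:=U_{m_0+1}\in\CP^p$ of the last matrix is used. Thus, for $d=2$, problem (\ref{D}) is exactly the extended dual of \cite{KT}.

For $d=2$ we also introduce a problem that involves no cone other than $\CP^p$:
\begin{equation}\label{Dp}
\begin{split}
&\max\ -(U+W_{m_0})\bullet A_0,\\
\mbox{s.t.}\quad&(U_m+W_{m-1})\bullet A_j=0,\quad j=0,\dots,n,\ \ m=1,\dots,m_0;\\
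&(U+W_{m_0})\bullet A_j=c_j,\quad j=1,\dots,n;\qquad U\in\CP^p,\quad W_0=0;\\
&U_m=\sum_{k=0}^pU_{mk},\quad W_m=\sum_{k=1}^pU_{mk}\,\mathbf e\,e_k^\top,\quad m=1,\dots,m_0;\\
&U_{mk}\in\CP^p,\quad k=0,\dots,p,\ \ m=1,\dots,m_0 .
\end{split}
\end{equation}
The device of splitting a conic variable into pieces and applying fixed linear maps to them was used by Hu \cite{Hu} for second-order cones.

Every feasible solution of (\ref{Dp}) yields a feasible solution of (\ref{D}) with the same value. To see this, assign the pair $(u,(\mathbf e^\top u)e_k)$ to each summand $uu^\top$ of $U_{mk}$, $k\ge1$, and the pair $(u,0)$ to each summand $uu^\top$ of $U_{m0}$ and of $U$.

Given a feasible solution of (\ref{D}), fix finite families $\Sigma_m$ such that $Y_m=\sum_{\sigma\in\Sigma_m}g^\sigma$, with $\Sigma_m:=\emptyset$ for $m\le0$. We call the functionals $g_l^\sigma$, $\sigma\in\Sigma_{m-l}$, $0\le l\le h$, the {\it terms} of $R_m$. Their sum is $R_m$.

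\begin{lemma}[Weak duality]\label{L2}
Consider a feasible solution of (\ref{D}). Let $x$ satisfy $\A(x)[t]\ge0$ for all $t\in{\rm cone}\,\sigma$ and all $\sigma\in\Sigma_1\cup\dots\cup\Sigma_{m_0+1}$; in particular, $x$ may be any point of $X$. Then $c^\top x\ge-R_{m_0+1}(A_0)$. If equality holds, all terms of $R_1,\dots,R_{m_0+1}$ vanish at $\A(x)$.
\end{lemma}
{\bf Proof.} Let $1\le m\le m_0+1$, and suppose that all terms of $R_1,\dots,R_{m-1}$ vanish at $\A(x)$. If $g_l^\sigma$ is a term of $R_m$, then $g_0^\sigma,\dots,g_{l-1}^\sigma$ are terms of $R_{m-l},\dots,R_{m-1}$. Hence $g_l^\sigma(\A(x))\ge0$ by Proposition \ref{P1}. If $m\le m_0$, then $R_m(\A(x))=0$, so all terms of $R_m$ vanish as well.

By induction, all terms of $R_1,\dots,R_{m_0}$ vanish at $\A(x)$, and those of $R_{m_0+1}$ are non-negative. The sum of the latter is $c^\top x+R_{m_0+1}(A_0)$. $\Box$

\medskip
For $z=(z_0,\dots,z_n)\in\R^{n+1}$, put $\widehat\A(z):=\sum_{j=0}^nz_jA_j$. When $\val$ is finite, put
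\[
f^*(z):=\sum_{j=1}^nc_jz_j-\val\cdot z_0 .
\]

\begin{proposition}\label{P3}
Let $\val$ be finite, and let $H\subset\R^{n+1}$ be a convex cone containing $\{1\}\times X$. If $c^\top x\ge\val$ whenever $(1,x)\in H$, then $f^*\ge0$ on $H$.
\end{proposition}
{\bf Proof.} Take $z\in H$ and fix $\rho>|z_0|$. For $x\in X$, the vector $z+\rho(1,x)$ lies in $H$ and has a positive first coordinate. Hence $f^*(z)+\rho(c^\top x-\val)\ge0$. Now take the infimum over $x\in X$. $\Box$

\medskip
The {\it truncations} of a chain are the tuples $g^{\sigma|l}:=(g_0^\sigma,\dots,g_l^\sigma,0,\dots,0)$, $0\le l\le h$. They all belong to $\mathcal K$. Indeed, $g^{\sigma|h}=g^\sigma$, and $g^{\sigma|0}$ is the chain of $(u,0)$ or $(u,0,0)$. For $d=3$ we also have
\[
g^{\sigma|1}=g^{(u,\,0,\,v+w)},\qquad g^{\sigma|2}=\tfrac14\,g^{(u,\,2v,\,0)}+\tfrac34\,g^{(u,\,0,\,(2v+4w)/3)} .
\]

\begin{lemma}[Strong duality]\label{L3}
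Let $\Sigma\subset T^d$ be finite and $m_0\ge h|\Sigma|$. Let $f$ be a linear function that is non-negative on the convex cone
\[
\widehat X(\Sigma):=\{z\in\R^{n+1}:g^\sigma(\widehat\A(z))\lex0\ \ \forall\sigma\in\Sigma\}.
\]
Then there are $Y_1,\dots,Y_{m_0+1}$, each a non-negative combination of truncations $g^{\sigma|l}$ with $\sigma\in\Sigma$, such that
\[
R_m(\widehat\A(z))=0\ \ (m=1,\dots,m_0),\qquad R_{m_0+1}(\widehat\A(z))=f(z)\qquad\forall z\in\R^{n+1}.
\]
\end{lemma}
{\bf Proof.} We regard all functionals as linear functions of $z$, by composing them with $\widehat\A$. The construction is a polyhedral version of conic expansion \cite{LSZ}. Put $I_1:=\Sigma\times\{0\}$. Given $I_m$, let $K_m$ be the convex cone generated by the functions $g_l^\sigma$, $(\sigma,l)\in I_m$, and put
\[
I_{m+1}:=I_1\cup\{(\sigma,l+1):\ (\sigma,l)\in I_m,\ l<h,\ -g_l^\sigma\in K_m\}.
\]
By induction, $I_m\subset I_{m+1}$. Once two consecutive sets coincide, the sequence is constant. Only $h|\Sigma|\le m_0$ pairs can be added to $I_1$, so $I_{m_0+2}=I_{m_0+1}=:I$. Put $K:=K_{m_0+1}$.

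\smallskip
{\it Step 1: $f\in K$.} Let $H:=\{z:g_l^\sigma(z)\ge0\ \forall(\sigma,l)\in I\}$. By the Farkas lemma, $K$ consists of all linear functions that are non-negative on $H$. Let $z$ be in the relative interior of $H$. If $(\sigma,l)\in I$, $l<h$ and $g_l^\sigma(z)=0$, then $g_l^\sigma$ vanishes on $H$. Hence $-g_l^\sigma\in K$, and so $(\sigma,l+1)\in I$.

Starting from $(\sigma,0)\in I$, we see that the first non-zero component of $g^\sigma(z)$, if there is one, has its index in $I$. It is therefore positive. Thus $z\in\widehat X(\Sigma)$ and $f(z)\ge0$. By continuity, $f\ge0$ on $H$, so $f\in K$.

\smallskip
{\it Step 2: construction of the $Y_m$.} We prove the following by induction on $m\ge0$. For any $f_1\in K_1,\dots,f_m\in K_m$, there are $Y_1,\dots,Y_m$ of the required form such that, with all other $Y_i$ equal to zero,
\[
R_i=f_i\ \ (1\le i\le m),\qquad R_i=0\ \ (i>m).
\]
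For $m=0$ there is nothing to prove. Let $m\ge1$, and write $f_m=\sum_{(\sigma,l)\in I_m}\gamma_{\sigma l}\,g_l^\sigma$ with $\gamma_{\sigma l}\ge0$. By the definition of the sets $I_i$, each $(\sigma,l)\in I_m$ satisfies
\[
l<m,\qquad -g^\sigma_{l-k}\in K_{m-k}\quad(k=1,\dots,l).
\]
For $0\le l<m$, put $Y'_{m-l}:=\sum_{\sigma:(\sigma,l)\in I_m}\gamma_{\sigma l}\,g^{\sigma|l}$, and let $R'_i$ be the corresponding sums. The pair $(\sigma,l)$ contributes $\gamma_{\sigma l}\,g^\sigma_{l-k}$ to $R'_{m-k}$ for $k=0,\dots,l$, and nothing to the other sums. Hence $R'_m=f_m$, $R'_i=0$ for $i>m$, and $-R'_i\in K_i$ for $i<m$. Apply the induction hypothesis to the functions $f_i-R'_i\in K_i$, $i<m$, and add the resulting elements to the $Y'_i$. This completes the induction.

It remains to take $m=m_0+1$, $f_1=\dots=f_{m_0}=0$ and $f_{m_0+1}=f$. $\Box$

\begin{lemma}[Lower bound]\label{L4}
For every $n\ge1$ and $p\ge n+d-1$, there is a problem (\ref{P}) with an optimal solution such that (\ref{D}) has no feasible solution of value $\val$ when $m_0<hn$.
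\end{lemma}
{\bf Proof.} We adapt the familiar staircase examples of Semidefinite Programming. Put $a:=n+1$ and $b:=n+2$. For $k=1,\dots,n$, define $E_k[t]:=t_k^d$ and
\begin{align*}
A_0[t]&:=t_a^2,&N_k[t]&:=t_kt_a&&\mbox{if }d=2,\\
A_0[t]&:=t_a^3+(\mathbf e^\top t)\,t_b^2,&N_k[t]&:=t_kt_at_b&&\mbox{if }d=3.
\end{align*}
Let $A_k:=E_{k+1}-N_k$ for $1\le k<n$, let $A_n:=-N_n$, and let $c^\top x:=-x_n$.

With the convention $x_0:=0$, the chain of $(e_k,e_a)$ or $(e_k,e_a,e_b)$ takes at $\A(x)$ the value $(x_{k-1},-x_k/2)$ or $(x_{k-1},0,0,-x_k/6)$, respectively. By Proposition \ref{P1}, every $x\in X$ has $x_1=\dots=x_{n-1}=0$ and $x_n\le0$. Hence $x=0$ is optimal and $\val=0$.

Consider a feasible solution of (\ref{D}) of value $0$. By Lemma \ref{L2} with $x=0$, all terms of $R_1,\dots,R_{m_0+1}$ vanish at $A_0$. Let $g_l^\sigma$ be such a term, and let $u$ be the first vector of $\sigma$. Since $g_0^\sigma$ is also a term, $A_0[u]=0$. Thus $u_a=0$, and also $u_b=0$ if $d=3$. Consequently, $g^\sigma(N_k)$ equals
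\[
\bigl(0,\ \tfrac12u_kv_a\bigr)\ \mbox{ if }d=2,\qquad
\bigl(0,\ 0,\ \tfrac13u_kv_av_b,\ \tfrac16u_k(v_aw_b+v_bw_a)\bigr)\ \mbox{ if }d=3 .
\]
If $d=3$ and $l=2$, then $0=A_0[u,v,v]=\frac13(\mathbf e^\top u)v_b^2$, so $g_2^\sigma(N_k)=0$. Therefore a term $g_l^\sigma$ can be non-zero at $N_k$ only if $l=h$ and $u_k>0$.

Suppose that $R_m(N_k)>0$ for some $m\le m_0+1$. Then $m-h\ge1$, and $\Sigma_{m-h}$ contains some $\sigma$ with $u_k>0$. All terms are non-negative at $E_k$, so $R_{m-h}(E_k)>0$. If $k\ge2$, the constraint $R_{m-h}(A_{k-1})=0$ now gives $R_{m-h}(N_{k-1})>0$.

We have $R_{m_0+1}(N_n)=1$. Applying the previous paragraph $n$ times, we obtain $m_0+1-hn\ge1$. $\Box$

\medskip
We can now state the main result.

\begin{theorem}\label{T1}
Consider problem (\ref{P}) with $d=2$, $h=1$, or with $d=3$, $h=3$.
\begin{itemize}
\item[(a)] If $\val$ is finite and $m_0\ge hn$, then problem (\ref{D}) has an optimal solution, and its optimal value is $\val$.
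\item[(b)] Let $m_0\ge h(n+1)$. Then $X=\emptyset$ if and only if problem (\ref{D}) with $c=0$ has a feasible solution of value $1$.
\item[(c)] For $d=2$, statements (a) and (b) also hold for problem (\ref{Dp}). In (a), the optimal matrices $U$ and $U_{mk}$ can be chosen as non-negative combinations of the same $n$ matrices $uu^\top$, $u\in T$.
\item[(d)] For every $n$ and every $p\ge n+d-1$, the number $hn$ in (a) cannot be decreased.
\end{itemize}
\end{theorem}
{\bf Proof.} (a) Lemma \ref{L1} with $C=\{x:c^\top x<\val\}$ gives $\Sigma$ such that $|\Sigma|\le n$ and $c^\top x\ge\val$ on $X(\Sigma)$. By Proposition \ref{P3}, $f^*\ge0$ on $\widehat X(\Sigma)$. Lemma \ref{L3} with $f=f^*$ gives a feasible solution of (\ref{D}) of value $\val$. It is optimal by Lemma \ref{L2}.

(b) If $X=\emptyset$, Lemma \ref{L1} with $C=\R^n$ gives $\Sigma$ such that $|\Sigma|\le n+1$ and $X(\Sigma)=\emptyset$. Then $z_0\le0$ on $\widehat X(\Sigma)$, and we apply Lemma \ref{L3} to $f(z)=-z_0$. The converse follows from Lemma \ref{L2}.

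(c) We have seen that feasible solutions of (\ref{Dp}) yield feasible solutions of (\ref{D}) with the same value. In the other direction, the solutions given by Lemma \ref{L3} have the form
\[
U_m=\sum_{\sigma=(u,v)\in\Sigma}(\beta_{m\sigma}+\gamma_{m\sigma})\,uu^\top,\qquad W_m=\sum_{\sigma=(u,v)\in\Sigma}\gamma_{m\sigma}\,uv^\top,
\]
with $\beta_{m\sigma},\gamma_{m\sigma}\ge0$. Put $U:=U_{m_0+1}$, $U_{m0}:=\sum_\sigma\beta_{m\sigma}uu^\top$, and $U_{mk}:=\sum_\sigma\gamma_{m\sigma}v_k\,uu^\top$ for $k\ge1$. Since $\mathbf e^\top u=\mathbf e^\top v=1$, the formulas in (\ref{Dp}) return the same matrices $U_m$ and $W_m$.

(d) This is Lemma \ref{L4}. $\Box$

\begin{remark}\rm
If $\val$ is finite, every linear relation among $A_1,\dots,A_n$ is also satisfied by $c_1,\dots,c_n$. The dependent primal variables and dual equations can then be deleted. Hence, in (a), $n$ may be replaced by the dimension of the span of $A_1,\dots,A_n$. For matrices, $m_0=\min\{n,\,p(p+1)/2\}$ is therefore enough.
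\end{remark}

\begin{remark}\rm
With $m_0=n$, problem (\ref{Dp}) has $n(p+1)+1$ conic blocks. This is more than in (\ref{D}), but all of them lie in the cone of the ordinary Lagrange dual.
\end{remark}

\section{Copositive tensors of higher order}

Now let $d\ge2$ be arbitrary. Problem (\ref{D}) can be formed from any family of chains $g^\sigma=(g_0^\sigma,\dots,g_h^\sigma)$ indexed by tuples $\sigma\in(\R^p_+)^\kappa$. We call such a family {\it admissible} if the statement of Proposition \ref{P1} holds for it. The proof of Lemma \ref{L2} uses only this property, and Proposition \ref{P3} does not depend on $d$.

For every $h$, an admissible family with $\sigma=(u_0,\dots,u_h)$ is defined by the expansion
\begin{equation}\label{jet}
A[u_0+su_1+\dots+s^hu_h]=\sum_{l=0}^hs^lg_l^\sigma(A)+O(s^{h+1}).
\end{equation}
The corresponding cone $\mathcal K$ is an explicit linear image of $\CP_d^{(h+1)p}$.

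\begin{theorem}\label{T2}
(a) For every $d$ and every problem (\ref{P}) with finite value, there is a finite $h$ such that problem (\ref{D}), formed from the chains (\ref{jet}) with $m_0=h$, has an optimal solution of value $\val$.

(b) For all $d\ge4$ and $p\ge2$, there is a problem (\ref{P}) with $n=2$ which has an optimal solution, but becomes unbounded when $t$ is restricted to any finite union of linear hyperplanes. Its dual (\ref{D}) is infeasible for every $m_0$ and every admissible family with $\kappa<p$.
\end{theorem}
{\bf Proof.} (a) We use power series arcs, as is done for the border rank of tensors \cite{LL}. Put $q_t(z):=\widehat\A(z)[t]$. By Proposition \ref{P3}, $f^*$ is non-negative on $\{z:q_t(z)\ge0\ \forall t\in\R^p_+\}$. So $f^*$ lies in the closure of the convex cone generated by the $q_t$. By Carath\'eodory's theorem and homogeneity, for each $\ep>0$ there are $t^0,\dots,t^n\in\R^p_+$ with $\|\sum_iq_{t^i}-f^*\|<\ep$ in the Euclidean norm.

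This condition is semialgebraic, so the $t^i$ can be chosen as semialgebraic functions of $\ep$ \cite[Ch.~6]{vdD}. For small $\ep>0$, such functions are given by algebraic, hence convergent, Puiseux series with finitely many negative powers \cite[Ch.~3]{BPR}. Substitute a suitable power of $s$ for $\ep$, and multiply all the vectors by $s^N$ with $N$ large. We obtain power series $t^i(s)$, non-negative for small $s>0$, such that
\begin{equation}\label{arc}
\sum_{i=0}^nq_{t^i(s)}=s^hf^*+O(s^{h+1}),\qquad h:=dN .
\end{equation}

In each non-zero coordinate of $t^i(s)$, the first non-zero coefficient is positive. Hence, for large $\rho$, the coefficients of $s^0,\dots,s^h$ in $t^i(s)/(1-\rho s)$ are non-negative vectors. Let $\sigma_i$ be the tuple of these vectors. Dividing every $t^i(s)$ by $1-\rho s$ multiplies the left side of (\ref{arc}) by $1+O(s)$, so (\ref{arc}) remains true. Thus $Y_1:=\sum_ig^{\sigma_i}$ and $Y_m:=0$ for $m>1$ form a feasible solution of value $\val$. It is optimal by Lemma \ref{L2}.

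\smallskip
(b) Put
\[
\varphi(t):=\sum_{k=2}^{p-1}(t_1t_{k+1}-t_k^2)^2+t_p^4,\qquad\psi(t):=t_1^2t_p^2,
\]
and consider the problem
\[
\min\ -x_2\quad\mbox{s.t.}\quad(\mathbf e^\top t)^{d-4}\bigl(x_1\varphi(t)-x_2\psi(t)\bigr)\ge0\ \ \forall t\in\R^p_+ .
\]
On the curve $t_1=1$, $t_k=s^{2^{k-2}}$ $(k\ge2)$, the constraint reads $x_1t_p^4\ge x_2t_p^2$. Letting $s\downarrow0$ gives $x_2\le0$, so $x=0$ is optimal.

Let $\Pi=\{t:a^\top t=0\}$ with $a\ne0$. We claim that $\psi\le\gamma\varphi$ on $\Pi\cap T$ for some $\gamma>0$. Otherwise there is a sequence in $\Pi\cap T$ along which $\psi>0$ and $\varphi/\psi\to0$. The only zero of $\varphi$ in $T$ is $e_1$, so the sequence tends to $e_1$. After rescaling to $t_1=1$, we have $t_p>0$, $t_k\to0$ for $k\ge2$, and
\[
t_{k+1}-t_k^2=o(t_p),\qquad k=2,\dots,p-1 .
\]
Suppose that $2\le k\le p-1$ and that eventually $t_{k+1}\ge t_p$, as is the case for $k=p-1$. Then $t_k^2/t_{k+1}\to1$. Hence $t_{k+1}/t_k\to0$, and eventually $t_k\ge t_p$. By downward induction, and since $t_2/t_1\to0$, we get $t_{k+1}/t_k\to0$ for all $k<p$. If $a_k$ is the first non-zero coordinate of $a$, then $0=a^\top t/t_k\to a_k$. This contradiction proves the claim.

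Given finitely many hyperplanes, let $\gamma$ be the largest of their constants. The points $x=\lambda(\gamma,1)$, $\lambda\ge0$, satisfy the constraint on all of them, so the restricted problem is unbounded. Finally, if $\kappa<p$, each set ${\rm cone}\,\sigma$ lies in a hyperplane. By Lemma \ref{L2}, a feasible solution of (\ref{D}) would then bound such a restricted problem from below, which is impossible. $\Box$

\medskip
Thus a reduction to finitely many simplices of bounded dimension, as in Corollary \ref{C1}, holds for $d=2,3$ and fails for every $d\ge4$.

\section{Conclusions and future work}

As a function of the number of variables, the least number of levels that makes the extended dual of \cite{KT} strong is exactly $n$. With the same number of levels, the dual can be written over $\CP^p$ alone. The construction gives a strong dual of polynomial size for copositive tensors of order three, and a finite one for every order.

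Two questions are not settled here. First, Lemma \ref{L4} requires $p\ge n+d-1$, so it does not give the exact number of levels for smaller $p$. Second, Theorem \ref{T2}(b) concerns duals of the form (\ref{D}) with $\kappa<p$. It does not exclude a strong dual of polynomial size of another kind for $d\ge4$.

\end{document}
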